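# Connectedness of Perturbed Datasets Confidence Sets for Output Error Models: the Sharp Worst-Case Stability Margin under White Gaussian Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed datasets methods, including the method of sign-perturbed sums (SPS), give confidence sets with an exact level for any sample count $n$. The SPS sets are connected for linear regression, but they can be disconnected for output error models. This paper determines how far connectedness extends. The setting is a stable minimal system of known order $p$, independent white Gaussian input and noise, and candidate models whose poles have modulus at most $1-\delta_n$. The perturbations are random signs or random permutations.

With the covariance weighted gradient as performance measure, the confidence set is connected with probability tending to one for every such system if and only if $n\delta_n^{2p-1}\to\infty$. No measure built from the input and finitely many derivatives of the cost at the tested model gives shrinking sets for every system with a smaller margin. Indeed, let the system have $p-1$ zeros at $z=1$. If $n\delta_n^{2p-1}$ is bounded, the set contains a model of vanishing gain with probability bounded away from zero. If $p\ge2$ and $n\delta_n^{2p-1}\to0$, this probability is asymptotically at least the confidence level itself. With the unweighted gradient, such models appear on the same scale for every system.

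## 1 Introduction

An identified model is of limited use without a statement of its accuracy. Asymptotic theory supplies an ellipsoid, which is easy to use but has only an approximate confidence level. Randomized tests have the opposite profile. Their level is exact, but they only decide whether a given model is accepted. The confidence set has to be explored numerically, usually starting from the point estimate, and this is reliable only if the set is connected.

The SPS method is such a test [3, 4]. Kolumbán, Vajk and Schoukens [6] placed it in the family of perturbed datasets methods and added a version that permutes the residuals. They proved connectedness for linear regression, and gave a first order output error example, with seven samples, whose SPS set has two components. They also identified the performance measure as the one part of the framework that can really be tuned. It is then natural to ask whether a long, well excited experiment removes the extra components, and whether another measure would remove them sooner.

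Later structural results mostly concern models that are linear in the parameters. For linear regression, star-shapedness, boundedness, consistency and sample complexity are treated in [4], [1], [12] and [10]. Consistency for ARX systems, on a fixed compact set of uniformly stable models, is proved in [2]. The closest recent work is [11], on separable nonlinear models. It proves exact coverage for the covariance weighted gradient test studied below, observes a spurious component numerically, and proposes a test based on refitting. Spurious acceptance at stationary points is also familiar from score tests in econometrics [5]. On the other hand, with white input and the correct order, the limiting output error cost has no false stationary point [9]. None of these results decides connectedness for output error models.

The contribution of this paper has two parts, both for white Gaussian input and noise and a known order $p$. Let $\delta$ be the stability margin imposed on the candidate models. First, the covariance weighted set is star-shaped with probability tending to one as soon as $n\delta^{2p-1}\to\infty$, with no logarithmic factor and no bound on the numerator. Second, this condition cannot be weakened in the worst case over systems. Without it the set can be disconnected, and no measure based on derivatives of the cost gives shrinking sets for all systems, whichever orderings are accepted. Halving a small margin therefore multiplies the worst-case record length by about $2^{2p-1}$.

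Section 2 sets up the methods and two elementary estimates. Section 3 proves connectedness and Section 4 proves the lower bounds. Section 5 discusses their scope.

## 2 Perturbed Datasets for Output Error Models

The models are
$$G_\theta=\frac{B(z)}{A(z)}=\frac{b_1z^{p-1}+\dots+b_p}{z^p+a_1z^{p-1}+\dots+a_p},\qquad \theta=(a,b)\in\mathbb R^{2p}.$$
For a filter $F$ and an input $u\in\mathbb R^n$, write $Fu=T_Fu$ for the response from zero initial conditions. Here $T_F$ is the lower triangular Toeplitz matrix of the impulse response. The data are
$$Y=G_*u+N,\qquad G_*=G_{\theta^*}=B_*/A_*.$$

**Assumption 1.** The polynomials $A_*$ and $B_*$ are coprime, and the roots of $A_*$ have modulus below $1-\delta_0$, where $\delta_0\in(0,1)$. The vectors $u\sim\mathcal N(0,I_n)$ and $N\sim\mathcal N(0,\sigma^2I_n)$ are independent, and $\sigma>0$.

This assumption is in force throughout. For a deterministic margin $\delta=\delta_n\in(0,\delta_0]$, the model set $\Theta_\delta$ consists of all $\theta$ for which the roots of $A$ have modulus at most $1-\delta$.

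### 2.1 Building blocks of the methods

We use the four building blocks of [6], with a fixed number $m\ge2$ of datasets.

*i. Perturbed datasets.* Let $W_1=I$. Let $W_2,\dots,W_m$ be independent of each other and of the data, and uniform either on the diagonal sign matrices or on the permutation matrices. All results hold for both choices. With $N(\theta)=Y-G_\theta u$, the $i$th dataset has output $G_\theta u+W_iN(\theta)$ and cost
$$J_i(\theta')=\tfrac1n\,|W_iN(\theta)-(G_{\theta'}-G_\theta)u|^2 .$$

*ii. Performance measure.* Let $\Psi(\theta)$ be the Jacobian of $G_\theta u$, and put
$$R_n=\tfrac1n\Psi^T\Psi,\qquad g_i(\theta)=\tfrac1n\Psi^TW_iN(\theta)=-\tfrac12\nabla J_i(\theta).$$
A gradient method uses $Z_i=g_i^TSg_i$. We consider two weightings.

- The *covariance weighting* is the pseudoinverse $S=R_n(\theta)^+$. Then $nZ_i$ is the squared length of the projection of $W_iN(\theta)$ on the range of $\Psi(\theta)$.
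- A *fixed weighting* is a positive definite $S$ that does not depend on $\theta$ and has condition number at most a constant $K^2$ with probability tending to one. Examples are the identity, and $R_n^{-1}$ evaluated at a consistent estimate.

*iii. Ordering.* The $Z_i$ are sorted decreasingly. Ties are resolved by an independent uniform permutation $\pi$.

*iv. Accepted orderings.* A gradient method rejects $\theta$ if $Z_1$ is among the $q$ largest values, where $1\le q<m$. Its nominal level is $\beta=1-q/m$.

The lower bound applies to a much wider class.

**Definition 1 (Local method).** A method is *local* if, for some fixed $k$,
$$Z_i=\zeta_n\big(\theta,u,\nabla J_i(\theta),\dots,\nabla^kJ_i(\theta)\big)$$
with arbitrary real measurable functions $\zeta_n$, and $\theta$ is accepted when the ordering belongs to a prescribed nonempty set $\mathcal O$. Its level is $\beta=|\mathcal O|/m!$.

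The covariance weighting, the identity weighting and the Newton decrement all give local methods. The level of a local method is exact [6]. The set of accepted $\theta\in\Theta_\delta$ is denoted by $\mathcal C_n$.

### 2.2 Filters and their sample correlations

Constants $c,C>0$ may depend on the system, $\sigma$, $\delta_0$, $m$ and $k$, but not on $n$, $\delta$ or $\theta$. Limits may be taken along any subsequence of sample counts.

For a stable filter $F=\sum_{s\ge0}f_sz^{-s}$, let $\|F\|$ be the $\ell^2$ norm of $(f_s)$ and $\|F\|_\infty$ the maximum of $|F|$ on the unit circle. Put $\dot F=\sum sf_sz^{-s}$ and $\langle F,H\rangle=\sum f_sh_s$. This is the inner product for real filters, and we keep it bilinear for complex ones. For a real monic stable $A$, define
$$\mathcal K(A)=\{P/A:\ P\text{ real},\ \deg P<\deg A\},\qquad \gamma(A)=\|1/A\|^2\ge1 .$$

Let $z_1,\dots,z_d$, with $d=p(k+1)$, list the roots of $A^{k+1}$ with multiplicity. The Takenaka–Malmquist functions
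$$\varphi_l=\frac{\sqrt{1-|z_l|^2}}{z-z_l}\prod_{j<l}V_j,\qquad V_j=\frac{1-\bar z_jz}{z-z_j},\qquad l\le d, \tag{1}$$
form an orthonormal basis of the complex span of $\mathcal K(A^{k+1})$ [8].

Let $\Delta=\min_j(1-|z_j|)$. On the unit circle $|V_j|=1$, and $|\dot V_j|$ is a Poisson kernel with mean $1$ and maximum at most $2/\Delta$. Hence, for every subproduct $V$ of the $V_j$,
$$\|\varphi_l\|_\infty\le C\Delta^{-1/2},\quad \|\dot\varphi_l\|\le C\Delta^{-1},\quad \|\dot V\|\le C\Delta^{-1/2},\quad \Delta^{-1}\le C\gamma(A). \tag{2}$$
The last bound follows by bounding all factors of $|A|$ but one by $2$.

**Lemma 1.** Let $W$ be the identity ($\iota=1$), or a uniform sign or permutation matrix independent of the data ($\iota=0$). For stable $F,H$ put $X(F,H)=(Fu)^TW(Hu)$. For $r\ge2$,
$$\|X-\mathbb EX\|_{L^r}\le C_r\sqrt n\,\|F\|\,\|H\|_\infty,\qquad \|(Fu)^TWN\|_{L^r}\le C_r\sqrt n\,\|F\|,$$
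$$|\mathbb EX-\iota n\langle F,H\rangle|\le\|F\|\,\|\dot H\|+\|F\|_\infty\|H\|_\infty .$$

*Proof.* For the moment bounds we may split the impulse responses into real and imaginary parts. The centred $L^r$ norm of a Gaussian quadratic form is at most $C_r$ times the Frobenius norm of its matrix. Given $W$, the matrices of our two forms are $T_F^TWT_H$ and $T_F^TW$. Their Frobenius norms are at most $\sqrt n\|F\|\|H\|_\infty$ and $\sqrt n\|F\|$, and the second form has mean zero.

It remains to consider $\mathbb E[X\mid W]=\operatorname{tr}(WQ)$, where $Q=T_HT_F^T$ has entries bounded by $\|F\|\|H\|$. Changing one sign, or exchanging two values of the permutation, changes this trace by at most $4\|F\|\|H\|$. By Azuma's inequality its centred $L^r$ norm is at most $C_r\sqrt n\|F\|\|H\|$.

For $W=I$ the mean is $\sum_s(n-s)_+f_sh_s$, which is within $\|F\|\|\dot H\|$ of $n\langle F,H\rangle$. For signs it is zero. For permutations it is $\mathbf 1^TQ\mathbf 1/n$, of modulus at most $\|F\|_\infty\|H\|_\infty$. ∎

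The next lemma is the usual chaining bound [7, Chapter 11].

**Lemma 2.** Let $(x_s)$ be a continuous process on a subset of $\mathbb R^{2p}$ that is covered by $2^p$ balls of radius $R\ge1$. If $\|x_s\|_{L^{8p}}\le v$ and $\|x_s-x_t\|_{L^{8p}}\le v|s-t|$, then $\mathbb E\sup|x_s|\le CR^{1/4}v$.

*Proof.* For $j\ge0$ take a $2^{-j}$-net with at most $C(R2^j)^{2p}$ points. The expected maximum over the first net, and over the links between consecutive nets, is at most $C(R2^j)^{1/4}2^{-j}v$ at level $j$. Sum over $j$. ∎

## 3 Structure of the Confidence Sets above the Threshold

**Theorem 1.** Use the covariance weighting, and let $n\delta^{2p-1}\to\infty$. With probability tending to one, the prediction error cost has exactly one stationary point $\hat\theta$ in $\Theta_\delta$, and $\mathcal C_n$ contains $\hat\theta$ and is star-shaped about it. Moreover,
$$\sup_{\theta\in\mathcal C_n}|\theta-\theta^*|=O_P(n^{-1/2}).$$

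Three lemmas precede the proof. The first measures how much of the model error $E=G_*-G_\theta$ the gradient can detect, and is a quantitative form of the uniqueness result of [9]. It must cover pole–zero cancellations, so write $G_\theta=B_0/A_0$ in lowest terms, with $A_0$ monic of degree $r$ ($A_0=1$ if $B=0$). Let $V=z^rA_0(1/z)/A_0(z)$, which is a subproduct of the $V_j$. Let $\mathcal T_\theta$ be the span of the partial derivatives of $G_\theta$, and let $D(\theta)$ be the length of the projection of $E$ on $\mathcal T_\theta$.

**Lemma 3.** For stable $A$ we have $\mathcal T_\theta=\mathcal K(AA_0)\subset\mathcal K(A^2)$. Also $E=e+Vh$ with $e\in\mathcal K(A_0)$ and $h\in\mathcal K(A_*)$, and
$$D(\theta)\ge c\Big(\|e\|+\frac{\|h\|}{\sqrt{\gamma(A)}}\Big),\qquad \|e\|+\|h\|\ge c\,|\theta-\theta^*| .$$

*Proof.* The elements of $\mathcal T_\theta$ are $(PA_0-QB_0)/(AA_0)$ with $\deg P,\deg Q<p$. By coprimeness, the map $(P,Q)\mapsto PA_0-QB_0$ has a kernel of dimension $p-r$. Its rank is thus $p+r$, which gives the first claim.

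By (1), for any stable $A'$ there is an orthogonal decomposition $\mathcal K(A_0A')=\mathcal K(A_0)\oplus V\mathcal K(A')$, and multiplication by $V$ is an isometry. Taking $A'=A_*$ gives $E=e+Vh$. Taking $A'=A$ gives
$$D(\theta)^2=\|e\|^2+\|\operatorname{proj}_{\mathcal K(A)}h\|^2 .$$

Put $\tilde h(z)=h(1/z)/z$. This rational function is analytic on a fixed disc $|z|\le R$ with $R>1$, and its numerator has degree at most $p-1$. For $F=P/A$ with $\deg P<p$, comparison of coefficients gives
$$\langle F,h\rangle=\frac1{2\pi\mathrm i}\oint_{|z|=R}F(z)\tilde h(z)\,dz. \tag{3}$$
The right side is continuous on the compact set of monic $A$ of degree $p$ with roots in the *closed* unit disc. If it vanishes for all $P$, then $\tilde h$ vanishes at the $p$ roots of $A$, with multiplicity, and so $h=0$.

By compactness, for every $A$ and $h$ there is therefore a $P$ with unit coefficient vector such that $|\langle P/A,h\rangle|\ge c\|h\|$. Since $\|P/A\|\le\sqrt{p\,\gamma(A)}$, the bound on $D$ follows.

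Finally, $|AA_*|\le4^p$ on the unit circle, and
$$AA_*E=B_*(A-A_*)-(B-B_*)A_* .$$
By coprimeness the right side is an injective linear function of $\theta-\theta^*$. Hence $\|e\|+\|h\|\ge\|E\|\ge c|\theta-\theta^*|$. ∎

The second lemma bounds the random errors on the same scale. A direct union bound over the poles would lose a logarithm. This is avoided because $\gamma(A)$ is close to its maximum only when all poles are close to $\pm1$. Write $\iota_1=1$ and $\iota_i=0$ for $i\ge2$.

**Lemma 4.** Let $\Gamma=\delta^{-(2p-1)}\le n$. There is a random variable $\eta\ge0$ with $\mathbb E\eta\le C\sqrt{\Gamma/n}$ such that, for all $\theta\in\Theta_\delta$, all $F\in\mathcal K(A^2)$ with $\|F\|=1$, and all $i$,
$$\Big|\tfrac1n|Fu|^2-1\Big|\le\eta,\qquad \Big|\tfrac1n(Fu)^TW_iN(\theta)-\iota_i\langle F,E\rangle\Big|\le\eta\Big(\|e\|+\frac{1+\|h\|}{\sqrt{\gamma(A)}}\Big).$$

*Proof.* We have $N(\theta)=eu+(Vh)u+N$. Expand $F$ and $e$ in the basis (1) with $k=1$, and expand $h$ in a fixed orthonormal basis of $\mathcal K(A_*)$. It then suffices to bound the expected suprema, over the root vector $\mathbf z=(z_1,\dots,z_p)$, of finitely many quantities of the forms
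$$\frac{X(\varphi_l,\varphi_{l'})}n-\iota\langle\varphi_l,\varphi_{l'}\rangle,\qquad \sqrt\gamma\Big(\frac{X(\varphi_l,Vh)}n-\iota\langle\varphi_l,Vh\rangle\Big),\qquad \sqrt\gamma\,\frac{(\varphi_lu)^TWN}n. \tag{4}$$
Here $h$ is a basis element and $V$ is the product of the $V_j$ over a fixed subset of $\{1,\dots,p\}$.

In the integral defining $\gamma$, integrate one factor $|z-z_j|^{-2}$ and bound the others by $\delta^{-2}$. This gives $\gamma\le\Gamma$. By Lemma 1 and (2), the means of (4) are thus at most $C\gamma/n\le C\sqrt{\Gamma/n}$ in modulus.

For the centred parts, divide the root vectors into shells
$$2^{-s-1}\Gamma<\gamma(A)\le2^{-s}\Gamma,\qquad s=0,1,\dots$$
We claim that in shell $s$ every root is within $C2^s\delta$ of $1$ or $-1$. For $p=1$ the root is real and $\gamma\le(1-|z_1|)^{-1}$, so the claim holds. For $p\ge2$, bounding the $j$th factor separately gives
$$\gamma\le(1-|z_j|)^{-2}\delta^{-(2p-3)} .$$
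If $z_j$ is not real, then $\bar z_j$ is another root, and every point of the circle has distance at least $|\operatorname{Im}z_j|$ from one of the two. Hence also
$$\gamma\le2\,|\operatorname{Im}z_j|^{-2}\delta^{-(2p-3)} .$$
These two bounds prove the claim. In the variable $\mathbf z/\delta$, shell $s$ is therefore covered by $2^p$ balls of radius $C2^s$.

For $|z|=1$ and $z_j$ in the convex set $|z_j|\le1-\delta$, each factor in (1) has logarithmic derivatives in $z_j$ and $\bar z_j$ of modulus at most $C/\delta$. So if $\mathbf z$ moves by $\epsilon\delta$ with $\epsilon\le1$, then on the unit circle $\varphi_l$ changes by at most $C\epsilon|\varphi_l|$ and $V$ changes by at most $C\epsilon$.

On shell $s$, replace the factor $\sqrt\gamma$ in (4) by its upper bound $\sqrt{2^{-s}\Gamma}$. By bilinearity, Lemma 1 and (2), each centred process then satisfies the hypotheses of Lemma 2 in the variable $\mathbf z/\delta$, with $v=C\sqrt{2^{-s}\Gamma/n}$. For increments with $\epsilon>1$, the triangle inequality suffices. The expected supremum on the shell is thus at most $C2^{-s/4}\sqrt{\Gamma/n}$. Summing over $s$ completes the proof. ∎

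The third lemma describes the set near the true system. It needs no rate condition on $\delta$.

**Lemma 5.** There is a fixed closed ball $\mathcal B\subset\Theta_{\delta_0}$ of coprime models, centred at $\theta^*$, for which the following hold with probability tending to one.

1. The gradient $g_1$ has exactly one zero $\hat\theta$ in $\mathcal B$.
2. For the covariance weighting and for any fixed weighting, $\hat\theta$ is accepted and the whole boundary of $\mathcal B$ is rejected.
3. For the covariance weighting, $\mathcal C_n\cap\mathcal B$ is star-shaped about $\hat\theta$ and lies within $O_P(n^{-1/2})$ of $\theta^*$.

*Proof.* Start with a small ball of coprime models in $\Theta_{\delta_0}$. On it, $G_\theta$ and its parameter derivatives are smooth in $\theta$ and uniformly exponentially stable. By Lemmas 1 and 2, $R_n$ and $g_i$ converge in probability, uniformly and together with their first derivatives. The limit of $R_n$ is the Gram matrix of $\nabla G_\theta$, which is positive definite by Lemma 3. The limit of $g_i$ is $\iota_i\langle\nabla G_\theta,G_*-G_\theta\rangle$.

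Put $s_i=R_n^{-1/2}g_i$, so that $Z_i=|s_i|^2$ for the covariance weighting. Let $R_*$ be the Gram matrix at $\theta^*$, and let $\lambda$ be the smallest eigenvalue of $R_*^{1/2}$. The limit of $s_1$ has derivative $-R_*^{1/2}$ at $\theta^*$. We can therefore fix a smaller ball $\mathcal B$ on which, with probability tending to one,
$$\|\partial_\theta s_1+R_*^{1/2}\|\le\lambda/5,\qquad \|\partial_\theta s_i\|\le\lambda/5\quad(i\ge2).$$
In fact $\sup_{\mathcal B}\|\partial_\theta s_i\|=o_P(1)$ for $i\ge2$.

Given $u$ and $W_i$, the vector $\sqrt n\,s_i(\theta^*)$ has law $\mathcal N(0,\sigma^2I)$ whenever $R_n(\theta^*)$ is invertible. Hence, with probability tending to one, $\theta\mapsto\theta+R_*^{-1/2}s_1(\theta)$ is a contraction of $\mathcal B$ into itself with constant $1/5$. This proves part 1 and gives $|\hat\theta-\theta^*|=O_P(n^{-1/2})$.

For $i\ge2$ it follows that $\sqrt n\,s_i(\hat\theta)=\sqrt n\,s_i(\theta^*)+o_P(1)$. So, with probability tending to one, $g_i(\hat\theta)\ne0$ for all $i\ge2$, and $\hat\theta$ is accepted. On the boundary of $\mathcal B$ we have $|g_1|\ge c$ with probability tending to one, while $|g_i|=o_P(1)$ uniformly for $i\ge2$. Both weightings have bounded condition number there, which proves part 2.

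Along a ray $\hat\theta+tv$ with $|v|=1$, both $s_1/t$ and $ds_1/dt$ lie within $\lambda/5$ of $-R_*^{1/2}v$. Consequently
$$\frac{d|s_1|}{dt}\ge\frac{|s_1|}t-\frac{2\lambda}5\ge\frac{2\lambda}5 .$$
Every difference $|s_1|-|s_i|$ with $i\ge2$ thus increases along the ray at rate at least $\lambda/5$. The number of indices ranked above $1$ cannot increase along the ray, which gives star-shapedness. An accepted point satisfies $\lambda t/5\le\max_i|s_i(\hat\theta)|=O_P(n^{-1/2})$. ∎

*Proof of Theorem 1.* Let $\theta\in\Theta_\delta\setminus\mathcal B$. By Lemma 3, $\|e\|+\|h\|\ge c$. Since $\gamma\ge1$, this gives $D(\theta)>0$ and
$$\|e\|+\frac{1+\|h\|}{\sqrt\gamma}\le C\,D(\theta).$$
The range of $\Psi(\theta)$ is $\{Fu:F\in\mathcal T_\theta\}$. For $\eta<1$, Lemma 4 therefore yields
$$\sqrt{Z_1}\ge\frac{1-C\eta}{\sqrt{1+\eta}}\,D(\theta),\qquad \sqrt{Z_i}\le\frac{C\eta}{\sqrt{1-\eta}}\,D(\theta)\quad(i\ge2).$$
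If $\eta$ is below a fixed constant, then $Z_1>\max_{i\ge2}Z_i\ge0$ simultaneously for all these $\theta$. All of them are then rejected, and none is stationary. By Markov's inequality this fails with probability at most $C(n\delta^{2p-1})^{-1/2}\to0$. Lemma 5 completes the proof. ∎

## 4 Below the Threshold

Let $\mathcal E_n$ be the event that $\mathcal C_n$ contains a model with coprime $A,B$ and $\|G_\theta\|_\infty\le1/n$. Such a model predicts essentially no output. If $\mathcal E_n$ is not measurable, its probability is understood as inner probability. We distinguish two regimes:

- **(a)** $n\delta^{2p-1}$ is bounded;
- **(b)** $p\ge2$ and $n\delta^{2p-1}\to0$.

**Theorem 2.** Let $B_*=\kappa(z-1)^{p-1}$ with $\kappa\neq0$, and let $A_*$ be any denominator allowed by Assumption 1. For every local method of level $\beta$,
$$\liminf\mathbb P(\mathcal E_n)>0\ \text{ in regime (a)},\qquad \liminf\mathbb P(\mathcal E_n)\ge\beta\ \text{ in regime (b)}.$$
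For the covariance weighting, $\mathbb P(\mathcal E_n)\to1$ in regime (b).

Every first order system has this form, and so does every second order system with zero static gain. For a fixed weighting, no condition on the system is needed.

**Theorem 3.** For every system satisfying Assumption 1 and every fixed weighting, $\liminf\mathbb P(\mathcal E_n)>0$ in regime (a), and $\mathbb P(\mathcal E_n)\to1$ in regime (b).

**Corollary 1.** With the covariance weighting, $\mathbb P(\mathcal C_n\text{ is connected})\to1$ for every system satisfying Assumption 1 if and only if $n\delta^{2p-1}\to\infty$. In regime (b), $\mathcal C_n$ is disconnected with probability tending to one in both of the following cases:

- the covariance weighting, with the systems of Theorem 2;
- any fixed weighting, with any system.

### 4.1 Models that the derivatives cannot reject

We test $M$ models $\theta_1,\dots,\theta_M$, given by
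$$A_j=(z-1+\Delta_j)^p,\qquad B_j=\Delta_j^{2p}/n .$$
They are coprime, and $\|G_{\theta_j}\|_\infty\le1/n$.

In regime (a) take $M=1$ and $\Delta_1=\Lambda n^{-1/(2p-1)}$. The constant $\Lambda\ge1$ is large enough that $\Delta_1\ge\delta$, and it is fixed in the proof of Lemma 6. Constants may depend on $\Lambda$ unless stated otherwise.

In regime (b) let $M$ be any fixed integer, and put
$$\Delta_j=\omega^jn^{-1/(2p-1)},\qquad \omega^M=\max\{\delta n^{1/(2p-1)},\,n^{-1/3}\}.$$
Then $\omega\to0$ and $\Delta_j\ge\max\{\delta,n^{-2/3}\}$.

In both regimes, for large $n$, we have $\theta_j\in\Theta_\delta$, $\Delta_j\le1/2$, $n\Delta_j\ge1$ and $n\Delta_j^{2p-1}\le C$. This constant, and all constants below, are independent of $M$.

Let $\varphi_{j1},\dots,\varphi_{jd}$ be the basis (1) of $\mathcal K(A_j^{k+1})$, which is real. With $E_j=G_*-G_{\theta_j}$, define
$$\xi_{ij}=n^{-1/2}\big((\varphi_{jl}u)^TW_iN(\theta_j)\big)_{l\le d},\qquad \nu_j=\big(\langle\varphi_{jl},E_j\rangle\big)_{l\le d}.$$
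Let $\mathbb P_0$ denote the law $\mathcal N(0,\sigma^2I)$ on $\mathbb R^{md}$. The next lemma compares the vectors $\xi_{ij}$, after centring, with pure noise.

**Lemma 6.** Let
$$x_j=(\xi_{1j}-\sqrt n\,\nu_j+t_j,\ \xi_{2j},\dots,\xi_{mj}),$$
where the $t_j$ are deterministic and $|t_j|\le C$. Let $\mathcal S_j\subset\mathbb R^{md}$ be sets that depend measurably on $(u,\pi)$ and may depend on $n$. Put $\alpha_j=\mathbb P_0(\mathcal S_j)$. Suppose that the average of $\alpha_j$ over $\pi$ equals a constant $\alpha>0$ for almost every $u$. Define
$$P_M=\liminf_n\ \mathbb P(x_j\in\mathcal S_j\text{ for some }j\le M).$$
In regime (a), $P_1>0$. In regime (b), $\liminf_MP_M\ge\alpha$, and $P_M\to1$ if $\alpha_j=\alpha$ almost surely for all $j$.

*Proof.* Condition on $u$, $W_2,\dots,W_m$ and $\pi$. Since $N(\theta_j)=E_ju+N$, the vector $(x_1,\dots,x_M)$ is then Gaussian. Let $\mu_j$ be the conditional mean of $x_j$. We have $\|E_j\|_\infty+\|\dot E_j\|\le C$, so Lemma 1, (2) and $n\Delta_j\ge1$ give
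$$\mathbb E|\mu_j|^2\le C. \tag{5}$$

The conditional covariances are
$$\sigma^2n^{-1}(\varphi_{jl}u)^TW_iW_{i'}^T(\varphi_{j'l'}u).$$
For $i\ne i'$ the matrix $W_iW_{i'}^T$ is again uniform. By Lemma 1 and (2), these covariances differ from $\sigma^21_{\{i=i'\}}\langle\varphi_{jl},\varphi_{j'l'}\rangle$ by at most
$$C(n\min_j\Delta_j)^{-1/2} \tag{6}$$
in $L^2$. This constant does not depend on $\Lambda$.

*Regime (a).* Here $n\Delta_1\ge\Lambda$. By (6) we can fix $\Lambda$ so that, with probability at least $3/4$, the conditional covariance matrix has all eigenvalues in $[\sigma^2/2,2\sigma^2]$. By (5), $|\mu_1|\le C$ with probability at least $3/4$. The intersection of these events has probability at least $1/2$ and does not involve $\pi$.

Fix a ball of $\mathbb P_0$-probability at least $1-\alpha/2$. On the intersection just described, the conditional density of $x_1$ is at least $c$ times the density of $\mathbb P_0$ throughout this ball. Averaging over $\pi$ gives $P_1\ge c\alpha/4$.

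*Regime (b).* For $|t|\le\pi$ we have $|\varphi_{jl}(e^{\mathrm it})|\le C\sqrt{\Delta_j}/(\Delta_j+|t|)$. For $j<j'$, integration gives
$$|\langle\varphi_{jl},\varphi_{j'l'}\rangle|\le C\,\frac{\sqrt{\Delta_j\Delta_{j'}}}{\Delta_j-\Delta_{j'}}\log\frac{\Delta_j}{\Delta_{j'}}\to0 .$$
Together with (6), this shows that the conditional covariance matrix tends to $\sigma^2I$ in probability. Up to a total variation error $o_P(1)$, the $x_j$ are thus conditionally independent with laws $\mathbb P_{\mu_j}=\mathcal N(\mu_j,\sigma^2I)$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
$$\mathbb P_{\mu_j}(\mathcal S_j)\ge\alpha_j^2\,e^{-|\mu_j|^2/\sigma^2}.$$

Fix $\epsilon\in(0,\alpha/2)$ and $\rho>0$. The average of $\alpha_1,\dots,\alpha_M$ lies in $[0,1]$ and has mean $\alpha$. It therefore exceeds $2\epsilon$ with probability at least $\alpha-2\epsilon$, and in that case at least $\epsilon M$ of the $\alpha_j$ exceed $\epsilon$. By (5) and Markov's inequality, the probability that more than $\epsilon M/2$ indices have $|\mu_j|>\rho$ is at most $C/(\epsilon\rho^2)$.

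When both favourable events occur, at least $\epsilon M/2$ indices satisfy $\mathbb P_{\mu_j}(\mathcal S_j)\ge\epsilon^2e^{-\rho^2/\sigma^2}$. Hence
$$P_M\ge\Big(\alpha-2\epsilon-\frac C{\epsilon\rho^2}\Big)\Big(1-\exp\big(-\tfrac12\epsilon^3e^{-\rho^2/\sigma^2}M\big)\Big).$$
Let $M\to\infty$, then $\rho\to\infty$, then $\epsilon\to0$. If $\alpha_j=\alpha$ almost surely, the term $\alpha-2\epsilon$ can be replaced by $1$. ∎

### 4.2 Proofs of the lower bounds

*Proof of Theorem 2.* All parameter derivatives of $G_\theta$ at $\theta_j$, of orders $1$ to $k$, lie in $\mathcal K(A_j^{k+1})$. A derivative of $J_i$ of such an order is the sum of $-2n^{-1}(Fu)^TW_iN(\theta_j)$, with $F$ the corresponding derivative of $G_\theta$, and of terms that depend only on $\theta_j$ and $u$. Therefore $Z_i(\theta_j)$ is a function of $u$ and $\xi_{ij}$, and this function is the same for every $i$.

Let $\mathcal S_j$ be the set of values of $(\xi_{1j},\dots,\xi_{mj})$ for which $\theta_j$ is accepted. Under $\mathbb P_0$, with $u$ fixed, the $Z_i$ are independent and identically distributed. After ties are resolved by $\pi$, their ordering is uniform. So the average of $\alpha_j$ over $\pi$ is $\beta$.

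It remains to show that $t_j=\sqrt n\,\nu_j$ is bounded. Formula (3) holds for any stable strictly proper $F$. Apply it with $F=\varphi_{jl}$ and $h=G_*$, for which
$$\tilde h(z)=\frac{\kappa(1-z)^{p-1}}{z^pA_*(1/z)} .$$
The only pole of the integrand inside the contour is $1-\Delta_j$, so we may shrink the contour to the circle $|z-1+\Delta_j|=\Delta_j/2$. On this circle $|1-(1-\Delta_j)z|\le\frac52\Delta_j$. Thus $|\varphi_{jl}|\le C\Delta_j^{-1/2}$ and $|\tilde h|\le C\Delta_j^{p-1}$ there. It follows that
$$|\langle\varphi_{jl},G_*\rangle|\le C\Delta_j^{p-1/2},\qquad \sqrt n\,|\nu_j|\le C\big(n\Delta_j^{2p-1}\big)^{1/2}+Cn^{-1/2}\le C. \tag{7}$$
Lemma 6 now applies with $x_j=(\xi_{1j},\dots,\xi_{mj})$ and $\alpha=\beta$. Since $\liminf\mathbb P(\mathcal E_n)\ge P_M$ for every $M$, the first two claims follow.

For the covariance weighting take $k=1$. By Lemma 3, the derivatives of $G_\theta$ at $\theta_j$ span $\mathcal K(A_j^2)$. For large $n$ and almost every $u$, $Z_i$ is then a nonzero quadratic form in $\xi_{ij}$. Ties have $\mathbb P_0$-probability zero, so $\alpha_j=\beta$ for every $\pi$. The last part of Lemma 6 gives $\mathbb P(\mathcal E_n)\to1$. ∎

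*Proof of Theorem 3.* Take $k=1$. The rows of the matrix $L_j$ are defined as the coordinates of the partial derivatives of $G_\theta$ at $\theta_j$ in the basis $(\varphi_{jl})$. Then $\sqrt n\,g_i(\theta_j)=L_j\xi_{ij}$. One of these derivatives is $1/A_j$, so
$$\|L_j\|\ge\sqrt{\gamma(A_j)}\ge c\,\Delta_j^{-(p-1/2)}\ge c\sqrt n .$$
The middle inequality follows by integrating $|A_j(e^{\mathrm it})|^{-2}$ over $|t|\le\Delta_j$.

The vector $L_j\nu_j=\langle\nabla G_{\theta_j},E_j\rangle$ is bounded, because for $0\le l<p$:

- $|\langle z^l/A_j,G_*\rangle|\le C$, by (3);
- $|\langle z^l/A_j,G_{\theta_j}\rangle|\le\gamma(A_j)\Delta_j^{2p}/n\le1$;
- $\|z^lB_j/A_j^2\|\le1/n$.

Hence $\sqrt n\,|L_j\nu_j|\le C_1\|L_j\|$ for a constant $C_1$.

Take $t_j=0$, write $x_j=(x_{1j},\dots,x_{mj})$, and let $v_j$ be a leading unit right singular vector of $L_j$. Then
$$\sqrt n\,|g_1|\le\|L_j\|\,(|x_{1j}|+C_1),\qquad \sqrt n\,|g_i|\ge\|L_j\|\,|v_j^Tx_{ij}|\quad(i\ge2).$$
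Define $\mathcal S_j$ by the conditions $|x_{1j}|\le1$ and $|v_j^Tx_{ij}|>K(1+C_1)$ for all $i\ge2$. If $x_j\in\mathcal S_j$ and $S$ has condition number at most $K^2$, then $Z_1$ is strictly the smallest value, and $\theta_j$ is accepted. By rotation invariance, $\mathbb P_0(\mathcal S_j)$ is a positive constant. Lemma 6 proves both claims. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 1. The ball $\mathcal B$ is compact and consists of nonzero models, so for large $n$ every model with $\|G_\theta\|_\infty\le1/n$ lies outside it. By Lemma 5, with probability tending to one, $\mathcal C_n$ meets the interior of $\mathcal B$ and misses its boundary. Up to an event of vanishing probability, $\mathcal E_n$ therefore implies that $\mathcal C_n$ is disconnected.

If $n\delta^{2p-1}$ does not tend to infinity, it is bounded along a subsequence, and Theorem 2 applies along that subsequence. The remaining claims follow from Theorems 2 and 3 in regime (b). ∎

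## 5 Concluding Remarks

Under white Gaussian excitation, the connectedness result of [6] extends to output error models of order $p$ exactly down to the worst-case margin $n^{-1/(2p-1)}$. Below this margin the phenomenon in the seven sample example of [6] persists for arbitrarily long records. Among local methods, the covariance weighted gradient needs the smallest possible worst-case margin for its sets to shrink.

The exponent has a simple interpretation. The derivatives of a model with all poles at $1-\Delta$ mainly probe a frequency band of width $\Delta$. A system with $p-1$ zeros at $z=1$ has energy of order $\Delta^{2p-1}$ in that band, and energy of order $1/n$ cannot be reliably separated from noise. Lemma 3 shows that no system and no pole configuration hides more than this.

The accepted models of Section 4 fit the data badly. Their cost tends to $\sigma^2+\|G_*\|^2$, against $\sigma^2$ for the true system. As pointed out in [6], however, the cost at the tested model is the same for all perturbed datasets and cannot rank them. Theorem 2 shows that no finite number of its derivatives makes up for this.

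The lower bounds do not cover measures that refit the model, as suggested in [6] and [11], or that use additional instruments. The threshold is sharp over the class of all systems, and an individual system may allow a smaller margin under the covariance weighting. For fixed weightings only the lower bound has been proved.
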